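# A Short Completeness Proof for the Consequence-Based Calculus for $\mathcal{SRIQ}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Bate et al. (2016) introduced a consequence-based calculus that handles both disjunction and counting quantifiers, and thereby decides subsumption in the description logic $\mathcal{SRIQ}$. Their completeness proof represents a countermodel by a union of ground rewrite systems and takes fifteen lemmas. We prove the same theorem, for the same rules, orders, and notion of redundancy, with three lemmas and no rewriting theory. Within a context, equality only partitions the neighbours of one element, so a local model can be defined by giving each term a value once. The local models then fit together on a tree of words in which equality is identity. The construction also covers a case involving inequalities that the original one misses.

## 1 Introduction

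*Description logics* (DLs) are fragments of first-order logic used to write ontologies, and their central reasoning task is to decide whether an ontology makes one concept a subconcept of another. *Consequence-based calculi* answer such questions by saturating sets of clauses. They originate in the algorithm for $\mathcal{EL}$ by Baader, Brandt, and Lutz (2005). Kazakov (2009) accommodated counting in the Horn case, while Simančík, Kazakov, and Horrocks (2011) and Simančík, Motik, and Horrocks (2014) accommodated disjunction without counting.

Bate et al. (2016) combined the two features. Their calculus operates on *DL-clauses*, into which $\mathcal{SRIQ}$ ontologies can be translated, and it treats equality by ordered paramodulation. Their main theorem is completeness: after saturation, a suitably initialised context contains each entailed query clause up to redundancy. The proof adapts the model generation method of equational theorem proving (Bachmair and Ganzinger 1994; Nieuwenhuis and Rubio 1995). It builds a rewrite system around each ground term and then analyses the union of these systems.

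The calculus was later extended by Bate et al. (2018) and, to nominals, by Tena Cucala, Cuenca Grau, and Horrocks (2018; 2021). Hoehndorf (2026) describes a recent implementation with an accompanying Lean development. We do not treat these extensions. To the best of our knowledge, the published completeness proofs for them also rest on rewrite systems.

In this paper we give an elementary, self-contained proof of the 2016 theorem. Section 3 explains why rewriting can be avoided. Section 4 states the theorem, makes explicit two conventions on which the original proof also relies, and outlines the argument. Appendix A contains the full proof, and Section 5 compares it with the original.

Several ideas are inherited. The information passed between an element and its successor is the same as in the proof by Bate et al. (2016). Refuting a least false clause is the standard step of model generation. Visiting atoms in increasing order and copying the values of reducible ones goes back to the semantic trees of Peterson (1983) and Hsiang and Rusinowitch (1991); see also Goubault-Larrecq and Jouannaud (2013). Our contribution is to arrange the local and the global construction so that grounding, confluence, and preservation arguments are no longer needed.

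## 2 Preliminaries

**First-Order Logic.** We use unary predicates $B$, binary predicates $S$, and unary function symbols $f,g$. A *literal* is an atom, an equality $s\approx t$, or an inequality $s\not\approx t$. The last two are symmetric, and $\bowtie$ stands for either sign. We also regard an atom $A$ as a term, and we identify the literal $A$ with $A\approx\wp$ for a special constant $\wp$, so every literal has two *sides*. A *clause* $\Gamma\to\Delta$ is universally quantified. Its *body* $\Gamma$ is a conjunction of atoms and its *head* $\Delta$ is a disjunction of literals. Both are treated as finite, possibly empty, sets.

**Orders.** A strict order $\succ$ on terms is extended to multisets: $M\succ M'$ if $M\neq M'$ and each element of $M'\setminus M$ is below some element of $M\setminus M'$. It is extended to literals by reading $s\approx t$ as $\{s,t\}$ and $s\not\approx t$ as $\{s,s,t,t\}$. We write $\Delta\not\succeq L$ if no literal of $\Delta$ is equal to or greater than $L$.

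**DL-Clauses.** The body atoms of a *DL-clause* have the form $B(x)$, $S(x,z_i)$, or $S(z_i,x)$. Its head literals have the form $B(x)$, $B(t)$, $S(x,t)$, $S(t,x)$, or $t\bowtie t'$, where each of $t,t'$ is a term $f(x)$ or a variable $z_i$ from the body. An *ontology* $\mathcal O$ is a finite set of DL-clauses, and a *query clause* is a DL-clause built only from atoms $B(x)$.

## 3 Motivation

### 3.1 Why Avoid Rewrite Systems?

The calculus groups clauses into *contexts*. The clauses of a context speak about an element $x$, its predecessor $y$, and its successors $f(x)$. Model generation runs through ground instances of these clauses and adds rewrite rules to satisfy them. One must then show that the rules are confluent, that later rules do not disturb earlier decisions, and that the rules made for different elements do not interfere.

This machinery is designed for arbitrarily nested terms. In a context, however, the only individuals that can be equated are $y$ and the terms $f(x)$. None of these contains another, and an atom mentions at most one of them. A local model is therefore just a choice of a representative $\rho(s)$ for each such term $s$, together with truth values for the atoms. We call it a *star*.

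### 3.2 Choosing Representatives

We run through terms instead of clauses. At a term $s$, we look for the least smaller term $t$ such that putting $\rho(s)=\rho(t)$ would make $s\approx t$ both the greatest and the only true literal in the head of some clause. If there is none, then $s$ represents itself. The choice is never revised.

For example, let $f(x)\succ g(x)\succ y$, and consider the heads
$$g(x)\approx y\qquad\text{and}\qquad f(x)\approx y\vee f(x)\approx g(x).$$
The first gives $\rho(g(x))=y$. The second does not justify merging $f(x)$ with $g(x)$, since both of its literals would become true. The factoring rule of the calculus, however, derives $y\not\approx g(x)\vee f(x)\approx g(x)$, and this head does justify the merge.

### 3.3 Successors That Occur in No Atom

Consider the ontology $\{B(x)\to f(x)\not\approx g(x)\}$ and the query $B(x)\to\bot$, which is not entailed. No derived atom mentions $f(x)$ or $g(x)$. Step M2.b of the original construction then equates both $f(c)$ and $g(c)$ with the root constant $c$, and so it violates the inequality. We instead keep such successors distinct and start a fresh copy of the whole model at each of them. The statement of the theorem needs no change.

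## 4 Formalising the Result

### 4.1 Definitions

The notions in this section are due to Bate et al. (2016).

**Definition 1.** A *neighbour term* is $y$ or a term $f(x)$. A *context atom* has the form $B(x)$, $B(s)$, $S(x,s)$, or $S(s,x)$ with $s$ a neighbour term. The *context terms* are $x$, the neighbour terms, and the context atoms. A *context literal* is a context atom or a literal $s\bowtie t$ between neighbour terms. A *context clause* has a body of function-free context atoms and a head of context literals.

We write $A[s]$ for a context atom with neighbour term $s$, and $A[t]$ for the result of replacing $s$ with $t$. We let $\sigma_f=\{x\mapsto f(x),\,y\mapsto x\}$.

**Definition 2.** The set $\mathsf{Su}$ of *successor triggers* consists of the body atoms of $\mathcal O$ with each $z_i$ replaced by $y$. The set $\mathsf{Pr}$ of *predecessor triggers* consists of the atoms of $\mathsf{Su}$ with $x$ and $y$ exchanged, and of the atoms $B(y)$ for all $B$ occurring in $\mathcal O$.

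Note that every atom of $\mathsf{Pr}$ contains $y$.

**Definition 3.** A *context term order* is a strict order $\succ$ on the context terms and $\wp$, with least element $\wp$, that has the following properties.

- **O1.** It is total on neighbour terms, and $f(x)\succ x\succ y$ for each $f$.
- **O2.** For neighbour terms $s\succ t$, we have $A[s]\succ A[t]$.
- **O3.** Each context term is greater than its proper subterms.
- **O4.** No atom of $\mathsf{Pr}$ is greater than a context term other than $x$ and $y$.

Properties O1–O4 follow immediately from the five conditions in the original definition. By O1 and O3, $y$ is the least context term.

**Definition 4.** A set $U$ contains $\Gamma\to\Delta$ *up to redundancy*, written $\Gamma\to\Delta\mathrel{\hat\in}U$, if

1. $\Delta$ contains a literal $s\approx s$, or both $s\approx t$ and $s\not\approx t$; or
2. some $\Gamma'\to\Delta'\in U$ has $\Gamma'\subseteq\Gamma$ and $\Delta'\subseteq\Delta$.

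This relation is preserved when $\Gamma$ or $\Delta$ is enlarged.

**Definition 5.** A *context structure* $\mathcal D$ is a finite directed graph whose vertices are called *contexts* and whose edges $\langle u,v,f\rangle$ are labelled by function symbols. Each context $v$ carries a set $\mathsf{core}_v\subseteq\mathsf{Su}$, a finite set $\mathcal S_v$ of context clauses, and a context term order $\succ_v$. We call $\mathcal D$ *saturated* for $\mathcal O$ if it meets all conditions in Table 1.

**Table 1: Saturation Conditions.** The notation $\Gamma\to\Delta\vee\underline L\in\mathcal S_v$ means that the clause belongs to $\mathcal S_v$ and $\Delta\not\succeq_v L$. The index $i$ ranges over $1,\dots,k$, where $k\ge0$.

| Rule | If | then |
|---|---|---|
| Core | $A\in\mathsf{core}_v$ | $\top\to A\in\mathcal S_v$ |
| Hyper | $\bigwedge_i A_i\to\Delta\in\mathcal O$, $\ \sigma(x)=x$, and $\Gamma_i\to\Delta_i\vee\underline{A_i\sigma}\in\mathcal S_v$ for each $i$ | $\bigwedge_i\Gamma_i\to\Delta\sigma\vee\bigvee_i\Delta_i\mathrel{\hat\in}\mathcal S_v$ |
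| Eq | $\Gamma'\to\Delta'\vee\underline{s\approx t}\in\mathcal S_v$ and $\Gamma\to\Delta\vee\underline{l\bowtie r}\in\mathcal S_v$, where $s\succ_v t$, $\ l\succ_v r$, and $l'$ arises from $l$ by replacing an occurrence of $s$ with $t$ | $\Gamma'\wedge\Gamma\to\Delta'\vee\Delta\vee l'\bowtie r\mathrel{\hat\in}\mathcal S_v$ |
| Ineq | $\Gamma\to\Delta\vee t\not\approx t\in\mathcal S_v$ | $\Gamma\to\Delta\mathrel{\hat\in}\mathcal S_v$ |
| Factor | $\Gamma\to\Delta\vee l\approx t\vee\underline{l\approx r}\in\mathcal S_v$ and $l\succ_v r$ | $\Gamma\to\Delta\vee t\not\approx r\vee l\approx r\mathrel{\hat\in}\mathcal S_v$ |
| Pred | $\langle u,v,f\rangle$ is an edge, $\bigwedge_i A_i\to\Delta\in\mathcal S_v$ with $\Delta\subseteq\mathsf{Pr}$, and $\Gamma_i\to\Delta_i\vee\underline{A_i\sigma_f}\in\mathcal S_u$ for each $i$ | $\bigwedge_i\Gamma_i\to\Delta\sigma_f\vee\bigvee_i\Delta_i\mathrel{\hat\in}\mathcal S_u$ |
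| Succ | $\Gamma\to\Delta\vee\underline A\in\mathcal S_u$ for an atom $A$ containing $f(x)$ | some edge $\langle u,v,f\rangle$ has $A'\to A'\mathrel{\hat\in}\mathcal S_v$ for all $A'\in K\setminus\mathsf{core}_v$ |

In the last row, $K$ is the set of all $A'\in\mathsf{Su}$ for which some clause $\Gamma'\to\Delta'\vee\underline{A'\sigma_f}$ is in $\mathcal S_u$.

Each row says that the rule of the same name is not applicable. Hence, a structure to which no rule of the calculus applies is saturated, whatever expansion strategy is used. The remaining rule, Elim, deletes redundant clauses and plays no part in the proof.

We have made two conventions explicit, both of which the original proof uses. First, $\wp$ is least, so that Eq can be applied to atoms. Second, Succ asks for one edge that serves all of $K$. Tena Cucala, Cuenca Grau, and Horrocks (2018) state both in this form.

We can now state Theorem 2 of Bate et al. (2016).

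**Theorem 1 (Completeness).** *Let $q$ be a context of a context structure that is saturated for an ontology $\mathcal O$, and let $\Gamma_Q\to\Delta_Q$ be a query clause. Assume the following.*

- **C1.** *$\mathcal O\models\Gamma_Q\to\Delta_Q$.*
- **C2.** *Every context term other than $x$ and $y$ that is $\succ_q$-below an atom of $\Delta_Q$ belongs to $\Delta_Q\cup\mathsf{Pr}$.*
- **C3.** *$\Gamma_Q\to A\mathrel{\hat\in}\mathcal S_q$ for all $A\in\Gamma_Q$.*

*Then $\Gamma_Q\to\Delta_Q\mathrel{\hat\in}\mathcal S_q$.*

### 4.2 An Outline of the Proof

A *goal* asks for a star that satisfies the relevant clauses of a context while making some given atoms true and others false. If C2 and C3 hold but the conclusion of Theorem 1 fails, then the query yields a goal.

Lemma 1 uses Eq, Ineq, and Factor to solve every goal. In the resulting star, each true atom about representatives is a maximal literal, and the only true literal, in the head of some clause. Such clauses are exactly what the other rules need as premises. Lemma 2 uses Succ, Core, and Pred to show that the demands of a star on a successor again form a goal.

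Alternating the two lemmas places a star at every word over the function symbols. Lemma 3 shows that a body atom that holds at a word is already true in that word's star. The Hyper rule then implies that we have a model of $\mathcal O$. This model refutes the query at the empty word, contrary to C1.

## 5 Comparison with the Original Proof

Table 2 lists the parts of the original argument that disappear. None of them is replaced by a citation. The only general facts we use are elementary properties of finite orders, such as the existence of linear extensions.

**Table 2: Proof Obligations That No Longer Arise**

| In the original proof | Why it is not needed |
|---|---|
| Grounding clauses and orders, and lifting inferences | Stars evaluate context clauses directly. |
| Each local rewrite system is Church–Rosser | Local equality is given by a function $\rho$. |
| Later rewrite rules keep side literals false | Each term receives its value once. |
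| Forbidden atoms are never generated | They are declared false, and the least counterexample argument absorbs this. |
| The union of the systems terminates, by a lexicographic path order, and is Church–Rosser | No global congruence is formed. |
| Inequalities survive the union | Distinct representatives denote distinct words. |

## 6 Conclusion and Future Work

We have shown that completeness of the calculus of Bate et al. (2016) follows from a finite recursion on terms, one least counterexample argument, and an unfolding into a tree. The proof never compares the orders of two contexts, so it does not even require a common precedence on function symbols. It would be interesting to extend the approach to nominals, where equalities can relate distant elements and the unfolding would have to change.

## A Proof of Theorem 1

Fix $\mathcal O$, a saturated structure $\mathcal D$, a context $q$, and a query clause satisfying C2 and C3. Assume that $\Gamma_Q\to\Delta_Q\mathrel{\hat\in}\mathcal S_q$ fails. We construct a model of $\mathcal O$ that refutes the query.

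We restrict the signature to the finitely many symbols in $\mathcal O$, the query, and the clauses and edges of $\mathcal D$. Let $T^+$ be the finite set consisting of $\wp$, the neighbour terms, and the context atoms. Let $T^-$ consist of the members of $T^+$ that do not contain $y$. A context literal, or a disjunction of such literals, is *over* $T$ if all of its sides are in $T$.

### A.1 Constructing a Star

**Definition 6.** A *goal* $G=\langle v,T,\Gamma_G,\Delta_G\rangle$ consists of a context $v$, a set $T\in\{T^+,T^-\}$, and sets $\Gamma_G,\Delta_G\subseteq T$ of function-free atoms such that

- **G1.** $\Gamma_G\to\Delta_G\mathrel{\hat\in}\mathcal S_v$ does not hold;
- **G2.** every term of $T$ that is $\succ_v$-below an atom of $\Delta_G$ belongs to $\Delta_G\cup\{y,\wp\}$; and
- **G3.** $\Gamma_G\to A\mathrel{\hat\in}\mathcal S_v$ for all $A\in\Gamma_G$.

These conditions are the counterparts of L1–L3 of Bate et al. (2016).

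**Definition 7.** A *star* over $T$ consists of an idempotent map $\rho$ on the neighbour terms of $T$, which fixes $y$ if $y\in T$, and of truth values for the atoms of $T$ such that $A[s]$ and $A[\rho(s)]$ always agree. For neighbour terms, $s\approx t$ is true exactly when $\rho(s)=\rho(t)$, and $s\not\approx t$ is its negation. The fixed points of $\rho$ are *representatives*. An atom is *reduced* if its neighbour term, when it has one, is a representative.

The star *solves* $G$ if

- **P1.** every disjunction $\Delta$ over $T$ with $\Gamma_G\to\Delta\mathrel{\hat\in}\mathcal S_v$ is true;
- **P2.** all atoms of $\Gamma_G$ are true and all atoms of $\Delta_G$ are false; and
- **P3.** every true reduced atom $A$ has a *support*, that is, a clause $\Gamma\to\Delta\vee\underline A\in\mathcal S_v$ in which $\Gamma\subseteq\Gamma_G$ and $\Delta$ is a false disjunction over $T$.

**Lemma 1.** *Every goal is solved by some star.*

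*Proof.* Let $N$ be the set of disjunctions mentioned in P1. Call a disjunction $\Delta$ over $T$ a *premise* if $\Gamma\to\Delta\in\mathcal S_v$ for some $\Gamma\subseteq\Gamma_G$. We apply rules to premises and leave the bodies implicit. The bodies stay within $\Gamma_G$, so by saturation each conclusion over $T$ belongs to $N$.

*The order.* By G2, the set $T_0=T\cap(\Delta_G\cup\{y,\wp\})$ is downward closed in $T$. We can therefore extend $\succ_v$ to a total order $>$ on $T$ in which $T_0$ is an initial segment. The two orders agree on the sides of any one literal, by O1 and because $\wp$ is least.

The induced order on literals $l\bowtie r$, written with $l\ge r$, compares first $l$, then the sign (with $\approx$ below $\not\approx$), and then $r$. We write $\Delta<L$ if all literals of $\Delta$ are smaller than $L$. This implies $\Delta\not\succeq_v L$, since $>$ extends $\succ_v$. Of two distinct disjunctions, the greater is the one containing the greatest literal on which they differ.

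*The star.* We visit the terms of $T\setminus\{\wp\}$ in increasing order. The value of a literal is fixed once its greater side has been visited.

(a) At a neighbour term $s$, call a neighbour term $t<s$ a *candidate* if there is a premise $\Delta\vee s\approx t$ such that $\Delta<(s\approx t)$ and putting $\rho(s)=\rho(t)$ would make $\Delta$ false. This is well defined because no side in $\Delta$ exceeds $s$. If there is a candidate, let $s^\downarrow$ be the least one and put $\rho(s)=\rho(s^\downarrow)$. Otherwise, put $\rho(s)=s$.

(b) At an atom, its neighbour term, if any, has already been visited by O3. An atom $A[s]$ with $\rho(s)\neq s$ receives the value of $A[\rho(s)]$, which is smaller by O2. Any other atom $A$ is made true exactly when $A\notin\Delta_G$ and there is a premise $\Delta\vee A$ with $\Delta<A$ and $\Delta$ false.

Inductively, $\rho(s)\le s$ and $\rho(\rho(s))=\rho(s)$, so we have defined a star. By (b), it satisfies P3 and makes all atoms of $\Delta_G$ false. The rest of P2 follows from P1 and G3, so only P1 remains.

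*No member of $N$ is false.* Suppose otherwise, and let $C$ be the least false member. The first case of Definition 4 cannot apply to a false disjunction. Thus $C$ includes a premise, and by minimality it is a premise.

Being false, $C$ contains no literal $s\approx s$. It contains no literal $s\not\approx s$ either, since Ineq would yield a smaller false member of $N$. Hence, any literal of $C$ whose greater side lies in $T_0$ is an atom of $\Delta_G$. By G1 we have $C\not\subseteq\Delta_G$, so $C$ has a greatest literal $L$, and $L\notin\Delta_G$. Write $C=\Delta\vee L$ with $\Delta<L$, and $L=(l\bowtie r)$ with $l>r$.

We claim that $l$ is or contains a neighbour term $s$ such that
$$s^\downarrow\text{ is defined}\quad\text{and}\quad(s\approx s^\downarrow)\le L.\tag{1}$$

- Let $L$ be an atom. If it were reduced, then step (b) would have made it true because of $C$. So it contains a neighbour term $s$ with $\rho(s)\ne s$, and (1) holds since $s<l$.
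- Let $L$ be $l\not\approx r$. It is false, so $\rho(l)=\rho(r)\le r<l$. Thus (1) holds for $s=l$.
- Let $L$ be an equality $l\approx r$ between neighbour terms. Each literal of $\Delta$ with side $l$ has the form $l\approx t$ with $t<r$. For every such literal we have $\rho(t)\neq\rho(r)$. Otherwise Factor would replace it in $C$ by the smaller false literal $t\not\approx r$, contradicting minimality. The other literals of $\Delta$ were already false before $l$ was visited. Hence $r$ was a candidate for $l$, so $l^\downarrow\le r$ and (1) holds for $s=l$.

Now let $\Delta'\vee s\approx s^\downarrow$ be a premise that made $s^\downarrow$ a candidate. Since we did put $\rho(s)=\rho(s^\downarrow)$, the disjunction $\Delta'$ is false. Applying Eq to this premise and $C$ gives
$$\Delta'\vee\Delta\vee l'\bowtie r\ \in\ N,$$
where $l'$ is $l$ with $s$ replaced by $s^\downarrow$. The replacement does not change the value of $L$, so this disjunction is false. Moreover, all of its literals are smaller than $L$: we have $\Delta'<L$ by (1), $\Delta<L$ by the choice of $L$, and both $l'$ and $r$ are smaller than $l$. This contradicts the minimality of $C$. ∎

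### A.2 Unfolding the Stars

Call $f$ *active* in a star if $f(x)$ occurs in a true reduced atom. In that case $f(x)$ is a representative.

**Lemma 2.** *Let $f$ be active in a star that solves a goal $\langle u,T,\Gamma_G,\Delta_G\rangle$, and let*
$$\Gamma_f=\{A\in\mathsf{Su}\mid A\sigma_f\text{ is true}\},\qquad \Delta_f=\{A\in\mathsf{Pr}\mid A\sigma_f\text{ is false}\}.$$
*Then $\langle v,T^+,\Gamma_f,\Delta_f\rangle$ is a goal for some context $v$.*

*Proof.* By P3, some atom containing $f(x)$ has a support. Let $\langle u,v,f\rangle$ be the edge that Succ then provides. For each $A\in\Gamma_f$, the atom $A\sigma_f$ is true and reduced, so it has a support and $A\in K$. Thus G3 follows from Core if $A\in\mathsf{core}_v$, and from Succ otherwise. Condition G2 follows from O4.

Suppose that G1 fails. As $\Delta_f$ contains only atoms, $\mathcal S_v$ has a clause $\bigwedge_iA_i\to\Delta$ with all $A_i\in\Gamma_f$ and $\Delta\subseteq\Delta_f$. Applying Pred to this clause and to supports $\Gamma_i\to\Delta_i\vee A_i\sigma_f$ gives
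$$\Gamma_G\to\Delta\sigma_f\vee\textstyle\bigvee_i\Delta_i\mathrel{\hat\in}\mathcal S_u.$$
This head is over $T$ and false, which contradicts P1. ∎

The tuple $\langle q,T^-,\Gamma_Q,\Delta_Q\rangle$ is a goal. Indeed, G1 is our assumption, G3 is C3, and G2 follows from C2 because $T^-$ contains no atom of $\mathsf{Pr}$. By Lemma 1, we can fix a star that solves it, which we call the *root star*.

A *node* is a finite word over the function symbols, and $n$ is the *parent* of $nf$. By induction on length, we give each node a goal and a star that solves it.

- If $f$ is active at $n$, then $nf$ receives the goal from Lemma 2 and a star from Lemma 1.
- Every other node, including the empty word $\varepsilon$, receives the root star and its goal.

Only stars at nodes of the first kind have the term $y$. Let $\rho_n$ be the map of the star at $n$. We put $h_n(x)=n$ and, for each neighbour term $s$ of that star,
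$$h_n(s)=\begin{cases}\text{the parent of }n&\text{if }\rho_n(s)=y,\\ ng&\text{if }\rho_n(s)=g(x).\end{cases}$$
For neighbour terms $s$ and $t$, we then have
$$h_n(s)=h_n(t)\quad\text{if and only if}\quad\rho_n(s)=\rho_n(t).\tag{2}$$
We apply $h_n$ to an atom by applying it to the arguments, and to any other literal by applying it to both sides.

We now define an interpretation $I$ whose domain is the set of nodes and in which equality is identity.

- Function symbols are interpreted by $f^I(n)=h_n(f(x))$.
- For predicates occurring in $\mathcal O$, the facts of $I$ are exactly the $h_n(A)$ such that $n$ is a node and $A$ is a true reduced atom at $n$.
- A unary predicate $B$ not occurring in $\mathcal O$ holds of $n$ exactly when $B(x)$ is true at $n$.

All remaining symbols, including those discarded at the outset, are interpreted arbitrarily. The atoms $A[s]$ and $A[\rho_n(s)]$ have the same truth value and the same image under $h_n$. Together with (2), this gives the following for each literal $L$ whose predicate, if it has one, occurs in $\mathcal O$:
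$$\text{if }L\text{ is true at }n\text{, then }h_n(L)\text{ holds in }I.\tag{3}$$

### A.3 Verifying the Countermodel

We need a converse of (3) only for body atoms and for the query.

**Lemma 3.** *Let an assignment $\pi$ with $\pi(x)=n$ satisfy a body atom $A$ of $\mathcal O$ in $I$.*

1. *If $A$ is $B(x)$, then $A$ is true at $n$.*
2. *If $A$ is $S(x,z)$ or $S(z,x)$, then $A\{z\mapsto s\}$ is true at $n$ for a representative $s$ with $h_n(s)=\pi(z)$.*

*For $n=\varepsilon$, the first claim holds for every atom $B(x)$, whether or not it is a body atom.*

*Proof.* We prove both claims together; for unary $A$, ignore all mention of $z$. The fact $A\pi$ equals $h_m(A')$ for a node $m$ and a true reduced atom $A'$ at $m$. Consider the argument of $A'$ at the position where $A$ has $x$.

- The argument is $x$. Then $m=n$, and $A'$ is the required atom.
- The argument is $f(x)$. Then $f$ is active at $m$, and we have $n=mf$, $\pi(z)=m$, and $A'=(A\{z\mapsto y\})\sigma_f$. Since $A\{z\mapsto y\}\in\mathsf{Su}$, this atom belongs to the set $\Gamma_f$ in the goal of $n$. By P2 it is true at $n$, so we can take $s=y$.
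- The argument is $y$. Then $m=nf$ for some $f$ active at $n$, and we have $\pi(z)=m$ and $A'=A\{x\mapsto y,\,z\mapsto x\}\in\mathsf{Pr}$. As $A'$ is true at $m$, by P2 it is not in the set $\Delta_f$ in the goal of $m$. Hence $A'\sigma_f=A\{z\mapsto f(x)\}$ is true at $n$, so we can take $s=f(x)$.

Finally, let $n=\varepsilon$ and let $A=B(x)$ be arbitrary. If $B$ does not occur in $\mathcal O$, the claim holds by the definition of $I$. Otherwise the argument above still applies: the second case cannot arise because $\varepsilon$ has no parent, and the third needs only $B(y)\in\mathsf{Pr}$. ∎

*Proof of Theorem 1.* We first show that $I\models\mathcal O$. Consider a clause $\bigwedge_iA_i\to\Delta\in\mathcal O$ and an assignment $\pi$ that satisfies its body, and let $n=\pi(x)$. Let $\langle v,T,\Gamma_G,\Delta_G\rangle$ be the goal of $n$.

By Lemma 3, each variable $z_j$ of the clause has a representative $s_j$ with $h_n(s_j)=\pi(z_j)$, and by (2) this representative is unique. Let $\sigma$ fix $x$ and map each $z_j$ to $s_j$. Again by Lemma 3, each $A_i\sigma$ is true at $n$. It is also reduced, so it has a support $\Gamma_i\to\Delta_i\vee A_i\sigma$. Hyper now gives
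$$\Gamma_G\to\Delta\sigma\vee\textstyle\bigvee_i\Delta_i\mathrel{\hat\in}\mathcal S_v.$$
This head is over $T$, so it is true by P1. Every $\Delta_i$ is false, and therefore $L\sigma$ is true at $n$ for some $L\in\Delta$. Each term $t$ of the form $x$, $z_j$, or $f(x)$ denotes $h_n(t\sigma)$ under $\pi$, so (3) shows that $\pi$ satisfies $L$. Thus $I\models\mathcal O$.

By P2, the root star makes all atoms of $\Gamma_Q$ true and all atoms of $\Delta_Q$ false. The former hold of $\varepsilon$ by the definition of $I$, and the latter fail by the last claim of Lemma 3. Hence $I\not\models\Gamma_Q\to\Delta_Q$, which contradicts C1. ∎

The same conclusion holds if entailment is defined over Herbrand equality interpretations with a constant $c$, as in the original proof. Let $c$ denote $\varepsilon$. Since all clauses are universal, the ground atoms and equalities true in $I$ then determine a Herbrand model of $\mathcal O$ that refutes the query at $c$.
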